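\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Z}{\mathsf Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\bC}{\mathbf C}
\newcommand{\Rz}{D_{Rz}}

\begin{document}
\title{A Dimension-Free Entropic Central Limit Theorem\\ for Quantum Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast repeated quantum convolution brings an $n$-qudit state to its mean state, for a fixed prime local dimension $d$. The entropic quantum central limit theorem (q-CLT) of Bu, Gu, and Jaffe contains a factor that can be exponential in $n$. We show that the relative entropy after $N$ convolutions is at most $3d\exp(-c_dN\kappa/\log(e/\kappa))$ times its initial value. Here $\kappa$, the entropic gap, is the smallest entropy rate of a stabilizer measurement on the state. The dependence of the exponent on $\kappa$ is optimal up to the constant $c_d$, and the magic gap cannot replace $\kappa$. The convergence time of every state is thus $1/\kappa$, up to factors logarithmic in $n$ and $1/\kappa$. We also prove a stretched-exponential bound for all R\'enyi orders $\alpha\geq1$, in terms of a min-entropy version of the gap. The proofs rest on lower bounds for the classical Ruzsa divergence over every prime field.
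\end{abstract}

\begin{IEEEkeywords}
Quantum convolution, central limit theorem, stabilizer states, Ruzsa divergence
\end{IEEEkeywords}

\section{Introduction}
The entropic central limit theorem states that normalized sums of independent random variables approach a Gaussian in relative entropy~\cite{Barron}. In discrete-variable (DV) quantum systems, Bu, Gu, and Jaffe found a convolution $\boxtimes$ for which stabilizer states take the place of Gaussians~\cite{BGJa,BGJb,BGJc}. The $N$-th repeated convolution $\rho_N$ of a state $\rho$ approaches a stabilizer state $\cM(\rho_N)$, called its mean state. Their entropic q-CLT~\cite{BGJ} is the bound
\begin{equation}\label{eq:old}
D_N:=D(\rho_N\|\cM(\rho_N))\leq\log\left[1+(1-MG(\rho))^{2N}\left(R(\rho)\Tr\rho^2-1\right)\right],
\end{equation}
where $MG(\rho)$ is the magic gap and $R(\rho)$ is the rank of the mean state.

For a pure state with trivial stabilizer group, $R(\rho)\Tr\rho^2=d^n$. If $1-MG(\rho)$ is bounded below, the right side of \eqref{eq:old} is then large until $N$ is of order $n$. This is partly unavoidable. As we shall see, some states with constant magic gap need order $n/\log n$ convolutions, while others need only $O(\log n)$. The magic gap looks at one Weyl operator at a time and cannot tell these cases apart. Our aim is to find a quantity that can.

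The theory has since grown in other directions. Goodarzi proved the convolutional strong subadditivity and the triangle inequality conjectured in~\cite{BGJ}, which give upper bounds on entropy growth~\cite{Goodarzi}. A q-CLT for channels was studied in~\cite{Wang}, and optimal rates are known for bosonic systems~\cite{BGM}. To our knowledge, \eqref{eq:old} has remained the best bound for DV states.

On the classical side, dimension-free entropy contraction is well known for product noise, as in Mrs.\ Gerber's lemma~\cite{WZ}. Contraction for general noise was recently obtained on connected compact abelian groups~\cite{GKSW}. The phase space of $n$ qudits, however, has many subgroups that can trap a random walk. We handle them with the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2}. The closest earlier uses of that theorem are over $\mathbb Z_2$. Cohen and Zakharov~\cite{CZ} and Park~\cite{Park} show that entropy is nearly additive modulo a subspace of controlled dimension. Abbe, Sandon, Shashkov, and Viazovska~\cite{ASSV} combine PFR with affine symmetry to study Reed--Muller codes. We also borrow the $d\times d$ array of~\cite{GGMT2} and the splitting of sources from Ar{\i}kan's polarization~\cite{Arikan}.

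\subsubsection*{Summary of main results}
Throughout, $c_d$ and $C_d$ are positive constants that depend only on $d$ and may change between statements.

In \S\ref{sec:main}, we prove the main result, Theorem~\ref{thm:main}. It lets one replace $R(\rho)\Tr\rho^2$ in \eqref{eq:old} by the size of the largest stabilizer measurement with entropy rate below a chosen threshold, at the cost of a term that contracts at a dimension-free rate. When the threshold is the entropic gap $\kappa$, it gives
\[
D_N\leq 3d\,e^{-c_dN\phi(\kappa)}D_0,\qquad \phi(\kappa):=\frac{\kappa}{\log(e/\kappa)}.
\]
The number of convolutions needed to reach $D_N\leq1/4$ lies between $1/(2\kappa)-1$ and $C_d\log(en)/\phi(\kappa)$, for every state.

In \S\ref{sec:sharp}, we show that $\phi$ is optimal and that the magic gap gives no such bound. We also exhibit states for which the estimate of the convergence time improves from order $n$ to $O(\log n)$. In \S\ref{sec:renyi}, we treat the R\'enyi relative entropies.

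In \S\ref{sec:classical}, we prove the two classical theorems behind these results. The first bounds the Ruzsa divergence from below for arbitrary noise on $\mathbb Z_d^n$. Its main new step is to charge the structure that PFR finds at each scale to a mutual information that telescopes over all scales.

\section{Preliminary}
Logarithms are natural, and $d$ is prime. We write $S$ for the von Neumann entropy, $H$ for the Shannon entropy, $D$ for the relative entropy, and $D_\alpha(\cdot\|\cdot)$ for its sandwiched R\'enyi version.

\subsection{Basic properties of quantum convolution}
The phase space is $V^n=\mathbb Z_d^n\times\mathbb Z_d^n$, with the form $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$. A subspace $W$ is isotropic if $W\subseteq W^\perp$. With $\omega=e^{2\pi i/d}$, the Weyl operators satisfy
\[
w(y)w(x)w(y)^\dag=\omega^{[y,x]}w(x).
\]
For odd $d$, $w(x)w(y)=\omega^{[x,y]/2}w(x+y)$. For $d=2$, the phase in this product is a power of $i$. The characteristic function of $\rho$ is $\Xi_\rho(x)=\Tr[\rho\, w(-x)]$, and $\rho=d^{-n}\sum_x\Xi_\rho(x)w(x)$.

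\begin{Def}[\bf Mean state and magic gap~\cite{BGJa}]
Let $L=\{x:|\Xi_\rho(x)|=1\}$. The mean state $\cM(\rho)$ has characteristic function $\Xi_\rho1_L$. The number $\lambda=1-MG(\rho)$ is the maximum of $|\Xi_\rho|$ outside $L$, with the convention $MG(\rho)=0$ if $\rho=\cM(\rho)$.
\end{Def}

The set $L$ is an isotropic subspace. The function $|\Xi_\rho|$ is $L$-periodic and vanishes outside $L^\perp$. The mean state is a normalized projection of rank $R=R(\rho)=d^n/|L|$, and~\cite{BGJa,BGJb}
\begin{equation}\label{eq:mean}
D(\rho\|\cM(\rho))=\log R-S(\rho),\qquad D_\infty(\rho\|\cM(\rho))=\log(R\|\rho\|_\infty).
\end{equation}

\begin{Def}[\bf Repeated convolution~\cite{BGJa,BGJc}]
For odd $d$, we assume that nonzero $s,t\in\mathbb Z_d$ with $s^2+t^2=1$ are given. The convolution is the channel with $\Xi_{\sigma\boxtimes\rho}(x)=\Xi_\sigma(sx)\Xi_\rho(tx)$. Set $\rho_0=\rho$ and $\rho_{N+1}=\rho_N\boxtimes\rho$.

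For $d=2$, the three-input convolution $\boxtimes_3$ multiplies the three characteristic functions and the sign $(-1)^{p\cdot q}$. Set $\rho_0=\rho$ and $\rho_{N+2}=\boxtimes_3(\rho_N,\rho,\rho)$. In this case $N$ is always even, and we put $s=t=1$.
\end{Def}

In both cases $\rho_N$ is made from $N+1$ copies of $\rho$, and
\begin{equation}\label{eq:char}
\Xi_{\rho_N}(x)=\Xi_\rho(s^Nx)\prod_{j=0}^{N-1}\Xi_\rho(s^jtx),
\end{equation}
with the additional sign $(-1)^{(N/2)p\cdot q}$ for qubits. So $L$ and $R$ do not change with $N$, and $D_N=\log R-S(\rho_N)$.

For isotropic $W$, choose signs $\epsilon(x)$ such that $x\mapsto\epsilon(x)w(-x)$ is a representation of $W$, with $\epsilon=1$ for odd $d$. The \emph{stabilizer measurement} $W$ is the joint measurement of these operators. Its outcome in the state $\rho$ is a random linear functional $O$ on $W$ with $\E\,\omega^{O(x)}=\epsilon(x)\Xi_\rho(x)$. If $W\supseteq L$, the outcome in the state $\cM(\rho)$ is uniform on $|W/L|$ values, which include all possible values of $O$. For $y\in V^n$ and any subspace $E$, let $y_E$ denote the restriction of $[y,\cdot]$ to $E$.

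The next lemma turns repeated convolution into a random walk. For qubits, the measurement in it is Bell difference sampling~\cite{GNW}.

\begin{lem}\label{lem:walk}
Let $\ell=d-1$ for odd $d$ and $\ell=4$ for $d=2$. Put $f_\rho(x)=\prod_{j=0}^{\ell-1}\Xi_\rho(s^jtx)$.

(1) There is a measurement, not depending on $\rho$, whose outcome $Y\in V^n$ on $\rho^{\otimes\ell}$ satisfies $\E\,\omega^{[Y,x]}=f_\rho(x)$.

(2) If $S_k$ is a sum of $k$ independent copies of $Y$, then $\rho_{k\ell}=\E\,w(S_k)\rho\, w(S_k)^\dag$.

(3) For isotropic $W$, the variable $Y_W$ is distributed as a linear combination, with nonzero coefficients, of $\ell$ independent copies of $O$. Up to a fixed shift, the outcome of $W$ in the state $\rho_N$ is such a combination of $N+1$ copies.
\end{lem}
\begin{proof}
The map $x\mapsto\bigotimes_{j<\ell}w(-s^jtx)$ is a representation of $V^n$. Indeed, for odd $d$ the phases cancel because $\sum_{j<\ell}(s^jt)^2=1-s^{2\ell}=0$, and for $d=2$ they cancel because $i^4=1$. Its spectral measurement proves (1). For (2), both sides have characteristic function $\Xi_\rho f_\rho^k$, since $s^\ell=1$. Part (3) follows by comparing Fourier transforms on $W$. For qubits, the sign in \eqref{eq:char} is only a shift, since $p\cdot q$ is additive modulo $2$ on an isotropic subspace.
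\end{proof}

\subsection{Basic properties of Ruzsa divergence}
Let $G$ be a finite vector space over $\mathbb Z_d$. For a subspace $A$, let $\pi_A:G\to G/A$ be the quotient map and let $U_A$ be uniform on $A$.

\begin{Def}[\bf Sources]
A source $\X=(X|\Theta)$ is a $G$-valued random variable $X$ with finitely valued side information $\Theta$. Its entropy is $H(\X)=H(X|\Theta)$, and its deficiency is $\Delta(\X)=\log|G|-H(\X)$. Using independent copies of $\X$ and $\Y=(Y|\Omega)$, define
\[
\X\pm\Y=(X\pm Y\,|\,\Theta,\Omega),\qquad \X\wedge\Y=(X\,|\,X-Y,\Theta,\Omega).
\]
We write $\X^{+k}$ and $\X^{\wedge k}$ for the $k$-fold sum and meet. A source is \emph{$\kappa$-spread} if $H(\pi_A\X)\geq\kappa\log|G/A|$ for all subspaces $A$. It is \emph{$\kappa$-thin} if $H(\X\wedge U_A)=H(X|\pi_AX,\Theta)\leq\kappa\log|A|$ for all subspaces $A$.
\end{Def}

We identify sources that differ by relabeling the side information, adding independent side information, or translating $X$ by a function of $\Theta$. Thus $\X^{\wedge k}$ is one of $k$ independent copies, given all their differences and side information. The deficiency of $\pi_A\X$ is taken in $G/A$ and is at most $\Delta(\X)$. The chain rule gives
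\begin{equation}\label{eq:chain}
H(\X-\Y)+H(\X\wedge\Y)=H(\X)+H(\Y).
\end{equation}
The Ruzsa divergence~\cite{MK} is
\[
\Rz(\X\|\Y)=H(\X+\Y)-H(\X)=I(Y:X+Y,\Theta\,|\,\Omega).
\]
It has the following standard properties, by data processing.
\begin{itemize}
\item[(P1)] More side information for $\X$ can only increase it, and more side information for $\Y$ can only decrease it.
\item[(P2)] $\Rz(\X+\Z\|\Y)\leq\Rz(\X\|\Y)$. Hence $\Rz(\X\|\Y^{+k})\leq k\Rz(\X\|\Y)$, and $H(\Y^{+k})$ is concave in $k\geq0$.
\end{itemize}
Note also that
\begin{equation}\label{eq:UA}
\Rz(\X\|U_A)=\Delta(\X)-\Delta(\pi_A\X)=\log|A|-H(\X\wedge U_A).
\end{equation}

The Ruzsa distance $\operatorname{dist}(X,Y)=H(X-Y)-\frac12H(X)-\frac12H(Y)$, computed with independent copies, obeys the triangle inequality~\cite{Tao}. The PFR theorem~\cite[Theorem 1.3]{GGMT2} states that for $G$-valued $X,Y$ there is a subspace $A$ with $\operatorname{dist}(X,U_A)$ and $\operatorname{dist}(Y,U_A)$ both at most $Cd^3\operatorname{dist}(X,Y)$, where $C$ is absolute. We use it in the following form.

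\begin{lem}[\bf PFR for sources]\label{lem:pfr}
There is $K=K(d)\geq1$ such that, for every source $\X$ and either sign, some subspace $A$ satisfies
\[
H(\pi_A\X)+\Rz(\X\|U_A)\leq K\Rz(\X\|\pm\X).
\]
\end{lem}
\begin{proof}
Let $X_u$ be $X$ conditioned on $\Theta=u$. Then $k:=\Rz(\X\|\pm\X)=\E_{u,v}\operatorname{dist}(X_u,\mp X_v)$. Fix $v$ for which the average over $u$ is at most $k$. The PFR theorem gives $A$ with $\operatorname{dist}(\mp X_v,U_A)\leq Cd^3k$. The left side of the claim equals $2\E_u\operatorname{dist}(X_u,U_A)$, which is at most $2(1+Cd^3)k$ by the triangle inequality.
\end{proof}

\section{Entropic q-CLT for DV systems}
\subsection{Entropic q-CLT via the entropic gap}\label{sec:main}

\begin{Def}[\bf Entropic gap and effective rank]
For isotropic $W$, let $H_\rho(W)$ be the Shannon entropy of the outcome of $W$ in the state $\rho$. The entropic gap is
\[
EG(\rho)=\min_{W\supsetneq L\ \mathrm{isotropic}}\frac{H_\rho(W)}{\log|W/L|},
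\]
with $EG(\rho)=1$ if there is no such $W$. Define $EG_\infty(\rho)$ in the same way with the min-entropy. For $0<\kappa\leq1$, the effective rank $R_\kappa(\rho)$ is the largest $|W/L|$ among isotropic $W\supsetneq L$ with $H_\rho(W)<\kappa\log|W/L|$, or $1$ if there is none.
\end{Def}

A measurement with a deterministic outcome has $W\subseteq L$. Hence $0<EG_\infty(\rho)\leq EG(\rho)\leq1$. Also $R_\kappa(\rho)\leq R(\rho)$, and $R_\kappa(\rho)=1$ for $\kappa\leq EG(\rho)$.

\begin{thm}[\bf Entropic q-CLT]\label{thm:main}
For every $n$-qudit state $\rho$, every $N$, and every $0<\kappa\leq1$,
\begin{equation}\label{eq:upper}
D_N\leq\log\left[1+(1-MG(\rho))^{2N}\left(\min\{R_\kappa(\rho),R(\rho)\Tr\rho^2\}-1\right)\right]+3d\,e^{-c_dN\phi(\kappa)}D_0 .
\end{equation}
Conversely, every isotropic $W\supseteq L$ satisfies
\begin{equation}\label{eq:lower}
D_N\geq\log|W/L|-(N+1)H_\rho(W).
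\end{equation}
In particular, $D_N\geq(1-(N+1)\kappa)\log R_\kappa(\rho)$.
\end{thm}

\begin{proof}
Let $Y$ be as in Lemma~\ref{lem:walk}. Since $|f_\rho|=1$ on $L$, the variable $Y_L$ is constant. Among subspaces $L\subseteq E\subseteq L^\perp$, choose a maximizer of
\[
\tfrac\kappa2\log|E/L|-H(Y_E)
\]
of least dimension. The channel $\cE(\sigma)=\E_{z\in E^\perp}w(z)\sigma w(z)^\dag$ multiplies characteristic functions by $1_E$. Write $D_N=a_N+b_N$, where
\[
a_N=D(\rho_N\|\cE(\rho_N))=S(\cE(\rho_N))-S(\rho_N),\qquad b_N=\log R-S(\cE(\rho_N)).
\]
Since $\cE(\rho)$ and $\rho$ have the same mean state, $b_0\geq0$ and $a_0\leq D_0$.

First, we bound $b_N$ by the method of~\cite{BGJ}. Put $P=|L|^{-1}\sum_{x\in E}|\Xi_\rho(x)|^2$, so that $P\leq R\Tr\rho^2$. By $S(\sigma)\geq-\log\Tr\sigma^2$, Parseval's identity, and \eqref{eq:char},
\[
b_N\leq\log\Big[\frac1{|L|}\sum_{x\in E}|\Xi_{\rho_N}(x)|^2\Big]\leq\log\left[1+\lambda^{2N}(P-1)\right].
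\]
After a Clifford unitary, $E$ consists of all labels on $u$ qudits together with the $Z$-labels on $v$ further qudits. Here $v\geq\dim L$, since $L\subseteq E\cap E^\perp$. A maximal isotropic subspace $W$ of $E$ contains $L$ and has dimension $u+v$, so $|W/L|\geq|E/L|^{1/2}$. Parseval's identity for the reduced state on these $u+v$ qudits gives $P\leq|W/L|$. If $E=L$, then $P=1$. Otherwise the maximum defining $E$ is positive, and Lemma~\ref{lem:walk}(3) gives
\[
H_\rho(W)\leq H(Y_W)\leq H(Y_E)<\tfrac\kappa2\log|E/L|\leq\kappa\log|W/L|.
\]
In both cases $P\leq R_\kappa(\rho)$, so $b_N$ is at most the first term of \eqref{eq:upper}.

Next, we bound $a_N$. The value $Y_E$ specifies a coset of $E^\perp$. Choose a representative $y(Y_E)$ of that coset, and consider the source
\[
\Y=\big(Y-y(Y_E)\bmod L\ \big|\ Y_E\big)\quad\text{on}\quad G=E^\perp/L.
\]
Each subspace of $G$ is $A=F^\perp/L$ with $E\subseteq F\subseteq L^\perp$. By the choice of $E$,
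\[
H(\pi_A\Y)=H(Y_F)-H(Y_E)\geq\tfrac\kappa2\log|F/E|=\tfrac\kappa2\log|G/A|.
\]
So $\Y$ is $\kappa/2$-spread. Since $\phi(\kappa/2)\geq\phi(\kappa)/4$, Theorem~\ref{thm:contraction} below gives
\begin{equation}\label{eq:decay}
\Delta(\Y^{+k})\leq e^{-\gamma(k-1)}\Delta(\Y),\qquad\gamma=c_d\phi(\kappa),
\end{equation}
for $k\geq1$. We may assume $\gamma\leq1/5$.

Condition on the side information of $\Y^{+k}$. Then $S_k=y+Z$, with $y$ fixed and $Z\in E^\perp$. The state $w(y+z)\rho\, w(y+z)^\dag$ depends only on $z$ modulo $L$. So it defines a channel from $G$ to states, and applying $\cE$ to any output gives the output for the uniform input. Data processing for this channel, joint convexity, and Lemma~\ref{lem:walk}(2) yield
\[
a_{k\ell}\leq\Delta(\Y^{+k}).
\]
On the state $\cE(\rho)^{\otimes\ell}$, the measurement of Lemma~\ref{lem:walk}(1) has an outcome with Fourier transform $f_\rho1_E$. This is the law of $Y+U_{E^\perp}$. Hence
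\[
\Delta(\Y)\leq\log|E^\perp|-H(Y|Y_E)=D(Y\|Y+U_{E^\perp})\leq\ell\, a_0 .
\]
Finally, $a_N$ is nonincreasing, because convolution with $\rho$ is a channel that commutes with $\cE$. With $k=\lfloor N/\ell\rfloor$, we obtain
\[
a_N\leq\ell e^{-\gamma(k-1)}a_0\leq\ell e^{2/5}e^{-\gamma N/\ell}D_0 ,
\]
where the first inequality is trivial for $k=0$. Since $\ell\leq2d$, this proves \eqref{eq:upper}.

For \eqref{eq:lower}, measuring $W$ gives $D_N\geq\log|W/L|-H_{\rho_N}(W)$. By Lemma~\ref{lem:walk}(3), $H_{\rho_N}(W)\leq(N+1)H_\rho(W)$.
\end{proof}

\begin{cor}[\bf Dimension-free q-CLT]\label{cor:free}
Let $\kappa=EG(\rho)$. Then
\begin{equation}\label{eq:free}
\tfrac12\|\rho_N-\cM(\rho_N)\|_1^2\leq D_N\leq3d\,e^{-c_dN\phi(\kappa)}D_0 .
\end{equation}
The least $N$ with $D_N\leq1/4$, denoted $T(\rho)$, satisfies
\begin{equation}\label{eq:time}
\frac1{2\kappa}-1\leq T(\rho)\leq C_d\,\frac{\log(e/\kappa)\log(en)}{\kappa}.
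\end{equation}
\end{cor}
\begin{proof}
Since $R_\kappa(\rho)=1$, \eqref{eq:free} follows from \eqref{eq:upper} and Pinsker's inequality. The upper bound on $T$ uses $D_0\leq n\log d$. If $N+1\leq1/(2\kappa)$, then \eqref{eq:lower} for the minimizing $W$ gives $D_N\geq\frac12\log2>1/4$.
\end{proof}

\begin{Rem}
Theorem~\ref{thm:main} also describes $D_N$ before convergence. Let $N\geq2$ and $0<\varepsilon\leq1/2$, and suppose that $\kappa_N=C_d\log N\log(n/\varepsilon)/N$ is at most $1$, with $C_d$ large enough. Substitution gives
\[
\tfrac12\log R_{1/(2N+2)}(\rho)\leq D_N\leq\log R_{\kappa_N}(\rho)+\varepsilon .
\]
Both sides involve only stabilizer measurements on one copy of $\rho$.
\end{Rem}

\subsection{Sharpness and comparison with the magic gap}\label{sec:sharp}

\begin{prop}\label{prop:examples}
Fix $d$.

(1) For all $n$ and $0<q\leq1/2$, there is a state with $\phi(EG(\rho))=\Theta(q)$ and $D_N\geq\frac n2(1-q)^{2N+2}$. Hence the exponent in \eqref{eq:free} and the upper bound in \eqref{eq:time} are optimal up to constants.

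(2) For large $n$, there is a state with $MG(\rho)\geq1/2$ and $T(\rho)\geq c_dn/\log n$.

(3) For every pure nonstabilizer one-qudit state $\psi$, there is $\varepsilon>0$ with the following property. All states within trace distance $\varepsilon$ of $\psi^{\otimes n}$ have $T=O(\log(en))$. For the pure ones, the right side of \eqref{eq:old} exceeds $1/4$ until $N=\Omega(n)$. The constants depend on $\psi$.
\end{prop}
\begin{proof}
(1) Take $\rho=\sigma^{\otimes n}$ with $\sigma=(1-q)|0\rangle\langle0|+qI/d$. Then $L=0$, and $\Xi_\rho$ is supported on the $Z$-labels. If $W_Z$ is the set of $Z$-labels in $W$, it follows that $H_\rho(W)=H_\rho(W_Z)+\log|W/W_Z|$. The outcome of $W_Z$ is a linear image of i.i.d.\ symbols. Conditioning on all symbols outside an information set gives $H_\rho(W_Z)\geq S(\sigma)\dim W_Z$, with equality for a single $Z$ operator. So $EG(\rho)=S(\sigma)/\log d=\Theta(q\log(e/q))$. The state $\rho_N$ has the same form as $\rho$, with $1-q$ replaced by $(1-q)^{N+1}$. Now apply Pinsker's inequality to each qudit.

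(2) Choose $M=\lceil16\log(8d^n)\rceil$ computational basis vectors independently and uniformly, and let $\rho$ be their uniform mixture. By Hoeffding's inequality, a given nonzero $Z$-label has $|\Xi_\rho|>1/2$ with probability at most $4e^{-M/16}$. So some choice has $L=0$ and $MG(\rho)\geq1/2$. The computational basis measurement gives $EG(\rho)\leq\log M/(n\log d)$, and \eqref{eq:time} applies.

(3) For $\psi^{\otimes n}$, the variable $Y$ has independent components on the $n$ sites. Each nonzero linear functional of one component has entropy at least $h=EG(\psi)\log d>0$. For a subspace $W$, at least $\frac12\dim W$ sites occur as the last site in the support of a vector of $W$. Hence, for isotropic $W$,
\[
\ell H_{\psi^{\otimes n}}(W)\geq H(Y_W)\geq\tfrac h2\dim W.
\]
A perturbation of trace distance $\varepsilon\leq1/2$ changes $H_\rho(W)$ by at most $\varepsilon\log|W|+h_2(\varepsilon)$, where $h_2$ is the binary entropy~\cite{Audenaert}. For small $\varepsilon$, the perturbed state therefore has $L=0$ and $EG\geq EG(\psi)/(4\ell)$. This bounds $T$. Its value of $\lambda$ is also bounded below, as one sees on a single site. If it is pure, then $R\Tr\rho^2=d^n$, which gives the last claim.
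\end{proof}

\begin{Rem}
The gain over \eqref{eq:old} is in the dependence on $n$. For a fixed state and $N\to\infty$, the bound \eqref{eq:old} can be the smaller one. By \eqref{eq:time}, however, no estimate of $T(\rho)+1$ can improve on ours by more than a factor $C_d\log(e/\kappa)\log(en)$, for any state.
\end{Rem}

\subsection{R\'enyi entropic q-CLT}\label{sec:renyi}
The R\'enyi bound of~\cite{BGJ} is $\log[1+\lambda^NR\sqrt{\Tr\rho^2-1/R}\,]$, which again contains a factor that can be exponential in $n$. Here the appropriate parameter is $EG_\infty$.

\begin{thm}[\bf R\'enyi entropic q-CLT]\label{thm:renyi}
Let $\kappa=EG_\infty(\rho)$. For every $\alpha\in[1,\infty]$,
\[
D_\alpha(\rho_N\|\cM(\rho_N))\leq C_d\exp\left[-c_d\left(\frac{N\kappa}{\log^2(e/\kappa)}\right)^{1/3}\right]\log R(\rho).
\]
The least $N$ with $D_\infty(\rho_N\|\cM(\rho_N))\leq1/4$ lies between $1/(2\kappa)-1$ and $C_d\kappa^{-1}\log^2(e/\kappa)\log^3(en)$.
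\end{thm}
\begin{proof}
It suffices to treat $\alpha=\infty$. Let $Y'$ be an independent copy of $Y$, and let $\mu$ be the law of $Y-Y'$ on $G=L^\perp/L$. Then $|G|=R^2$. The symplectic form identifies $G$ with its dual, and $\hat\mu=|f_\rho|^2$. By \eqref{eq:mean} and \eqref{eq:char},
\[
D_\infty(\rho_N\|\cM(\rho_N))\leq\log\Big[\frac1{|L|}\sum_x|\Xi_{\rho_N}(x)|\Big]\leq\log\sum_{x\in G}\hat\mu(x)^{\lfloor N/(2\ell)\rfloor}.
\]
Let $A=E^\perp/L$ be a subspace of $G$, and let $W$ be a maximal isotropic subspace of $E$. By Lemma~\ref{lem:walk}(3),
\[
\mu(A)\leq\Pr[Y_W=Y'_W]\leq\max_o\Pr[O=o]\leq|W/L|^{-\kappa}\leq|G/A|^{-\kappa/2}.
\]
Theorem~\ref{thm:uniform} below now gives both upper bounds. For the $W$ attaining $\kappa$, some outcome in the state $\rho_N$ has probability at least $|W/L|^{-(N+1)\kappa}$. So $D_\infty(\rho_N\|\cM(\rho_N))\geq(1-(N+1)\kappa)\log|W/L|$, which gives the lower bound.
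\end{proof}

\section{Lower bounds on the Ruzsa divergence}\label{sec:classical}
This section is classical. The prime $d$ is arbitrary, and $0<\kappa\leq1$. Call a probability distribution $\mu$ on $G$ \emph{$\kappa$-flat} if its Fourier transform $\hat\mu(\xi)=\E_{x\sim\mu}\omega^{\xi(x)}$ is nonnegative and $\mu(A)\leq|G/A|^{-\kappa}$ for every subspace $A$. Such a $\mu$ is symmetric and is largest at $0$.

\begin{thm}[\bf Entropy contraction]\label{thm:contraction}
If $\Y$ is $\kappa$-spread, then every source $\X$ satisfies
\[
\Rz(\X\|\Y)\geq c_d\phi(\kappa)\Delta(\X),\quad\text{that is,}\quad\Delta(\X+\Y)\leq(1-c_d\phi(\kappa))\Delta(\X).
\]
\end{thm}

\begin{thm}[\bf Uniform convergence]\label{thm:uniform}
If $\mu$ is $\kappa$-flat, then for every integer $N\geq0$,
\[
\log\sum_\xi\hat\mu(\xi)^N\leq e^2\exp\left[-c_d\left(\frac{N\kappa}{\log^2(e/\kappa)}\right)^{1/3}\right]\log|G|.
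\]
\end{thm}

We fix $K$ from Lemma~\ref{lem:pfr} and put $\theta=1/(2d^2)\leq1/8$.

\subsection{Three lemmas}

\begin{lem}[\bf Amplification]\label{lem:boost}
There is $j_0=j_0(d)$ with the following properties. If $\Z$ is $\theta$-spread, then $\Z^{+j_0}$ is $(1-\theta)$-spread. If $\Z$ is $(1-\theta)$-thin, then $\Z^{\wedge j_0}$ is $\theta$-thin.
\end{lem}
\begin{proof}
If $\Z$ is $\theta$-spread, then $H(\pi_A\Z)\geq\theta\Delta(\pi_A\Z)$. By \eqref{eq:UA}, the left side in Lemma~\ref{lem:pfr} is then at least $\theta\Delta(\Z)$. So $\Delta(\Z+\Z)\leq(1-\theta/K)\Delta(\Z)$. This applies to every quotient of $\Z$, and $\Z+\Z$ is again $\theta$-spread.

If $\Z$ is $(1-\theta)$-thin, the same left side is at least $H(\pi_A\Z)+\theta\log|A|\geq\theta H(\Z)$. By \eqref{eq:chain}, $H(\Z\wedge\Z)\leq(1-\theta/K)H(\Z)$. Additional side information preserves thinness, so this applies to every $\Z\wedge U_B$. Also $(\Z\wedge U_B)^{\wedge2}=\Z^{\wedge2}\wedge U_B$.

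In both cases, $\lceil(K/\theta)\log(1/\theta)\rceil$ doublings suffice.
\end{proof}

The next lemma combines PFR with the entropic Balog--Szemer\'edi--Gowers argument of~\cite{Tao,GGMT1}. For a random subspace $A$ determined by the conditioning, $\Delta(\pi_A\alpha|\cdot)$ means $\E\log|G/A|-H(\pi_A\alpha|\cdot)$.

\begin{lem}[\bf Finding a subspace]\label{lem:bsg}
Let $\alpha,\beta$ be $G$-valued, and let $T$ be a function of a random variable $\Sigma$. Suppose that
\[
H(\alpha|\Sigma)=H(\beta|\Sigma)=H(\alpha+\beta|\Sigma)=h,\qquad I(\beta:\alpha,\Sigma\,|\,T)\leq\cI .
\]
Then there is a subspace $A$, a function of $(T,\beta)$, such that each of
\[
H(\pi_A\alpha|\Sigma,\beta),\qquad\Delta(\alpha|\Sigma,\beta)-\Delta(\pi_A\alpha|\Sigma,\beta),\qquad\big|\E\log|A|-H(\alpha|\Sigma,\beta)\big|
\]
is at most $3K\cI$.
\end{lem}
\begin{proof}
Let $(\alpha',\Sigma')$ be a conditionally independent copy of $(\alpha,\Sigma)$ given $(T,\beta)$. Then
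\[
H(\beta|\alpha,\alpha',\Sigma,\Sigma')\geq H(\beta|T)-2\cI\geq h-2\cI.
\]
Each of the pairs $(\alpha,\alpha')$ and $(\alpha+\beta,\alpha'+\beta)$ determines $\alpha-\alpha'$, and together they determine $\beta$. By submodularity,
\[
H(\alpha-\alpha'|\Sigma,\Sigma')\leq H(\alpha+\beta,\alpha'+\beta|\Sigma,\Sigma')-H(\beta|\alpha,\alpha',\Sigma,\Sigma')\leq h+2\cI .
\]
Also $H(\alpha|\Sigma,\beta)\geq h-\cI$. For each value of $(T,\beta)$, let $\Z$ be the source $(\alpha|\Sigma)$ under the conditional law. Then
\[
\E\,\Rz(\Z\|-\Z)=H(\alpha-\alpha'|\Sigma,\Sigma',\beta)-H(\alpha|\Sigma,\beta)\leq3\cI.
\]
Apply Lemma~\ref{lem:pfr} to each $\Z$ and average. The first two quantities are nonnegative and have sum at most $3K\cI$. The third is the absolute value of their difference.
\end{proof}

The third lemma will be used twice, with different ways of splitting a source.

\begin{lem}[\bf Branching]\label{lem:branch}
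Suppose that each source $\X$ has children $\X^{(0)},\dots,\X^{(d-1)}$. Let $m,g$ be nonnegative functions of sources, with $\sum_km(\X^{(k)})=d\,m(\X)$. Put
\[
r(\X)=\sum_{k=1}^{d-1}m(\X^{(k)}),\qquad\varepsilon(\X)=\sum_{k=0}^{d-1}r(\X^{(k)})-d\,r(\X).
\]
Assume that every $\X$ satisfies $\varepsilon(\X)\geq0$ and
\begin{equation}\label{eq:hyp}
r(\X)/d\leq g(\X)+\theta\,r(\X^{(0)})+7K\varepsilon(\X).
\end{equation}
Then there are $\eta>0$ and an integer $\tau$, depending only on $d$, such that
\[
r(\X^{(0)})\geq(1+\eta)d\,r(\X)-d^{\tau+1}\max_{\Z}g(\Z),
\]
where $\Z$ runs over the descendants of $\X$ at depths $0,\dots,\tau$.
\end{lem}
\begin{proof}
Since $\theta r(\X^{(0)})\leq r(\X)/(2d)+\theta\varepsilon(\X)$, \eqref{eq:hyp} gives $r(\X)/(2d)\leq g(\X)+8K\varepsilon(\X)$. With $\eta=1/(32Kd^2)$, it follows that
\begin{equation}\label{eq:grow}
\sum_{k=0}^{d-1}r(\X^{(k)})\geq(1+2\eta)d\,r(\X)-g(\X).
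\end{equation}
Choose $\tau$ with $(1+2\eta)^{-\tau}\leq\eta$, and iterate \eqref{eq:grow} for $\tau$ levels below a source $\Z$. Since $r\leq dm$, the sum of $r$ over the last level is at most $d^{\tau+1}m(\Z)$. Hence $r(\Z)\leq\eta d\,m(\Z)+\sum g$, where the sum is over the descendants of $\Z$ at depths less than $\tau$. Use this for $\Z=\X^{(1)},\dots,\X^{(d-1)}$, whose values of $m$ add up to $r(\X)$, and substitute in \eqref{eq:grow}. At most $d^{\tau+1}$ values of $g$ occur.
\end{proof}

\subsection{Divergence from a thin source}

\begin{prop}\label{prop:thin}
There is $C_1=C_1(d)\geq1$ such that, if $\X$ is $\theta$-thin, then for every source $\Y$ and every integer $k\geq1$,
\[
H(\Y)\leq C_1k\,\Rz(\X\|\Y)+2^{-k}\log|G|.
\]
\end{prop}
\begin{proof}
We apply Lemma~\ref{lem:branch} with $m=H$, $g(\Y)=\Rz(\X\|\Y^{(0)})$, and
\[
\Y^{(0)}=\Y^{+d},\qquad\Y^{(k)}=(Y_k\,|\,Y_0+\dots+Y_k)\quad(1\leq k<d).
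\]
Here the $Y_i$ are independent copies. Throughout the proof, we also condition on the side information of $\X$ and of all copies of $\Y$. With $h_k=H(\Y^{+k})$, we have $H(\Y^{(k)})=h_1+h_k-h_{k+1}$ for $k\geq1$. So the entropies of the children add up to $dh_1$, and $r(\Y)=dh_1-h_d$ is the entropy of $d$ copies given their sum.

First, take an array $\mathbf Y=(Y_{ij})_{i,j\in\mathbb Z_d}$ of independent copies, as in~\cite{GGMT2}. Let $\bR=(R_i)$ be its row sums, $\bC$ its column sums, and $\Sigma$ its total. Put $\cI=I(\bR:\bC|\Sigma)$. We have
\[
H(\mathbf Y|\bR)=H(\mathbf Y|\bC)=d\,r(\Y),\qquad H(\mathbf Y|\Sigma)=d\,r(\Y)+r(\Y^{(0)}).
\]
Given $(\bR,\bC)$, reveal the rows $k=d-1,\dots,1$ in order, after which row $0$ is known. When row $k$ is revealed, its sum and all the sums $Y_{0j}+\dots+Y_{kj}$ are known. It therefore contributes entropy at most $r(\Y^{(k)})$. Hence
\[
0\leq\cI=H(\mathbf Y|\Sigma)+H(\mathbf Y|\bR,\bC)-H(\mathbf Y|\bR)-H(\mathbf Y|\bC)\leq\varepsilon(\Y).
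\]

Next, let $\alpha=\sum_{i,j}iY_{ij}$ and $\beta=\sum_{i,j}jY_{ij}$. These are functions of $\bR$ and of $\bC$, respectively. The law of the array is invariant under $GL_2(\mathbb Z_d)$ acting on the indices, so $\alpha,\beta,\alpha+\beta$ have the same entropy given $\Sigma$. Lemma~\ref{lem:bsg} with $T=\Sigma$ gives a subspace $A$ with
\[
H(\pi_A\alpha|\Sigma,\beta)\leq3K\cI,\qquad\E\log|A|\leq H(\bR|\Sigma)+3K\cI=r(\Y^{(0)})+3K\cI .
\]
Let $\Phi=(R_0+R_1,R_2,\dots,R_{d-1},\beta)$. It determines $\Sigma$, $A$, and $\alpha-R_1$, so $H(\pi_AR_1|\Phi)\leq3K\cI$. Moreover,
\[
H(R_1|\Phi)\geq H(R_1|R_0+R_1)-\cI=2h_d-h_{2d}-\cI\geq r(\Y)/d-\cI,
\]
where the last step uses $2h_d-h_{2d}\geq h_1+h_k-h_{k+1}$ for $k<d$, by concavity. By (P1),
\begin{align*}
g(\Y)&\geq H(R_1|\Phi)-H(R_1|X+R_1,\Phi)\\
&\geq H(R_1|\Phi)-H(\pi_AR_1|\Phi)-H(X|\pi_AX,\Phi)\\
&\geq r(\Y)/d-\cI-3K\cI-\theta\big(r(\Y^{(0)})+3K\cI\big).
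\end{align*}
The last line uses that $\X$ is thin and independent of $\Phi$. This proves \eqref{eq:hyp}.

Finally, put $\Psi=\Rz(\X\|\Y)$ and $u_i=r(\Y^{+d^i})/d^{i+1}$. By (P1) and (P2), passing to a child multiplies $\Rz(\X\|\cdot)$ by at most $d$. Lemma~\ref{lem:branch}, applied to $\Y^{+d^i}$, gives
\[
u_{i+1}\geq(1+\eta)u_i-d^{2\tau}\Psi .
\]
The sequence is bounded, so taking the supremum yields $u_i\leq d^{2\tau}\Psi/\eta$ for all $i$. The result follows from $\sum_{i<k}u_i=H(\Y)-d^{-k}h_{d^k}$.
\end{proof}

\subsection{Divergence with respect to a spread source}
The factor $k$ in Proposition~\ref{prop:thin} arises because each scale is charged to the same divergence $\Psi$. In the next proof, the charges at all scales add up to a single divergence. This is what removes the dependence on the dimension.

\begin{prop}\label{prop:spread}
If $\Y$ is $(1-\theta)$-spread, then $\Delta(\X)\leq C_d\Rz(\X\|\Y)$ for every source $\X$.
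\end{prop}
\begin{proof}
Write $\Y=(Y|\Omega)$. View a source $\X=(X|\Theta)$ as the channel $y\mapsto(y+X,\Theta)$. Then $\X^{\wedge k}$ is equivalent to $k$ independent uses of this channel on the same input. Let $\Gamma(\X)$ be the mutual information, given $\Omega$, between the outputs of two independent uses on the input $Y$:
\[
\Gamma(\X)=I(Y+X,\Theta:Y+X',\Theta'\,|\,\Omega)=I(Y+X:Y+X'\,|\,\Theta,\Theta',\Omega).
\]
We apply Lemma~\ref{lem:branch} with $m=\Delta$, $g(\X)=\Gamma(\X^{(0)})$, and
\[
\X^{(0)}=\X^{\wedge d},\qquad\X^{(k)}=\X-\X^{\wedge k}\quad(1\leq k<d).
\]
By \eqref{eq:chain}, the deficiencies of the children add up to $d\Delta(\X)$. So $r(\X)=d\Delta(\X)-\Delta(\X^{\wedge d})$, which is the deficiency of $d$ copies modulo a common translation.

First, take an array $(X_{ij})_{i,j\in\mathbb Z_d}$ of independent copies, and condition on all their side information. For a space $E$ of functions $\mathbb Z_d^2\to\mathbb Z_d$, let $[E]$ be the class of the array modulo $E\otimes G$, and let $\delta(E)$ be the deficiency of $[E]$. The pair $([E],[E'])$ is equivalent to $[E\cap E']$, and $\delta$ is nonincreasing in $E$. Let $E_r$ and $E_c$ be the spaces of functions of $i$ alone and of $j$ alone. Put
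\[
\bR=[E_r],\qquad\bC=[E_c],\qquad Q=[E_r+E_c],\qquad\cI=I(\bR:\bC|Q).
\]
Thus $\bR$ lists the differences within rows, and $\bC$ those within columns. We have
\[
\delta(E_r)=\delta(E_c)=d\,r(\X),\qquad\delta(\langle1\rangle)=d\,r(\X)+r(\X^{(0)}).
\]
The variable $Q$ lists the vectors $(X_{kj}-X_{0j})_j$, for $1\leq k<d$, each modulo a common translation. Expand its deficiency by the chain rule in $k$. Conditioning on the earlier vectors themselves, instead of their classes, can only increase the $k$-th term. Under this conditioning, the entries of the $k$-th vector are independent copies of the source $\X^{(k)}$. Hence $\delta(E_r+E_c)\leq\sum_{k\geq1}r(\X^{(k)})$, and
\[
0\leq\cI=\delta(\langle1\rangle)+\delta(E_r+E_c)-\delta(E_r)-\delta(E_c)\leq\varepsilon(\X).
\]

Next, set
\[
\Sigma=[\langle1,i,j\rangle],\qquad T=[E_r+\langle j\rangle],\qquad\alpha=X_{10}-X_{00},\qquad\beta=X_{01}-X_{00}.
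\]
Given $\Sigma$, the variables $\alpha+\beta$ and $X_{11}-X_{00}$ differ by a constant. By the $GL_2(\mathbb Z_d)$ symmetry, $\alpha,\beta,\alpha+\beta$ therefore have the same entropy given $\Sigma$. The variable $T$ is a function of $\Sigma$, and $Q$ is a function of $T$. The pair $(T,\beta)$ is equivalent to $\bR$. The pairs $(\Sigma,\alpha)$ and $(T,\bC)$ are both equivalent to $[\langle1,j\rangle]$. Hence
\[
I(\beta:\alpha,\Sigma|T)=I(\bR:\bC|T)\leq\cI ,
\]
and Lemma~\ref{lem:bsg} gives a subspace $A$ that is a function of $\bR$. Since
\[
\Delta(\alpha|\Sigma,\beta)=\delta(\langle1\rangle)-\delta(\langle1,i\rangle)\leq\delta(\langle1\rangle)-\delta(E_r)=r(\X^{(0)}),
\]
its third estimate gives
\begin{equation}\label{eq:codim}
\E\log|G/A|\leq r(\X^{(0)})+3K\cI .
\end{equation}
By \eqref{eq:UA} and (P1), its second estimate remains true when $(\Sigma,\beta)$ is replaced by the coarser variable $\bR$. Also $(\alpha|\bR)=\X^{(0)}-\X^{(0)}$ is obtained from each $\X^{(k)}$, $k\geq1$, by adding side information. So
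\begin{equation}\label{eq:def}
\Delta(\pi_A\alpha|\bR)\geq\Delta(\alpha|\bR)-3K\cI\geq r(\X)/d-3K\cI .
\end{equation}
Let $(Y,\Omega)$ be independent of the array, and put $Z_i=\pi_A(Y+X_{i0})$. Then
\begin{align*}
g(\X)&\geq I(Z_0:Z_1|\bR,\Omega)\\
&\geq H(Z_1|\bR,\Omega)-H(Z_1-Z_0|\bR)\\
&\geq H(\pi_AY|\bR,\Omega)-H(\pi_A\alpha|\bR)\\
&\geq\Delta(\pi_A\alpha|\bR)-\theta\,\E\log|G/A|,
\end{align*}
where the last line uses that $\Y$ is $(1-\theta)$-spread. Together with \eqref{eq:codim} and \eqref{eq:def}, this proves \eqref{eq:hyp}.

Finally, we sum over scales. Put
\[
u_i=r(\X^{\wedge d^i})/d^{i+1},\qquad\gamma_i=\Gamma(\X^{\wedge d^i})/d^{i+1},\qquad J_k=\Rz(\X^{\wedge k}\|\Y).
\]
The number $J_k$ is the information about $Y$ in $k$ outputs, given $\Omega$. The outputs are independent given $Y$, so $J_k$ is subadditive and
\[
\Gamma(\X^{\wedge k})=2J_k-J_{2k}\leq dJ_k-J_{dk}.
\]
Both series therefore telescope:
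\[
\sum_{i\geq0}u_i=\Delta(\X),\qquad\sum_{i\geq0}\gamma_i\leq J_1 .
\]
The channel of a child can be simulated from $d$ uses of the channel of its parent. By data processing, every descendant $\Z$ of $\X^{\wedge d^i}$ at depth at most $\tau$ has $g(\Z)\leq\Gamma(\X^{\wedge d^{i+\tau+1}})$. Lemma~\ref{lem:branch} now gives
\[
u_{i+1}\geq(1+\eta)u_i-d^{2\tau+1}\gamma_{i+\tau+1}.
\]
Summing over $i\geq0$ yields $\eta\Delta(\X)\leq d^{2\tau+1}J_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Let $k=\lceil\log_2(2/\kappa)\rceil$ and $N=\lfloor2C_1k/\kappa\rfloor+1$. We claim that $\Z=\Y^{+N}$ is $\theta$-spread. If not, choose a maximal subspace $A$ with $H(\pi_A\Z)<\theta\log|G/A|$, and pass to the nonzero quotient $G'=G/A$. There, every nonzero subspace $B$ satisfies
\[
H(\Z\wedge U_B)=H(\Z)-H(\pi_B\Z)\leq\theta\log|B|,
\]
so $\Z$ is $\theta$-thin. By concavity, $\Rz(\Z\|\Y)\leq\log|G'|/N$. Proposition~\ref{prop:thin} then gives $\kappa\leq C_1k/N+2^{-k}<\kappa$, a contradiction.

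By Lemma~\ref{lem:boost}, $\Y^{+j_0N}$ is $(1-\theta)$-spread. Proposition~\ref{prop:spread} and (P2) give $\Delta(\X)\leq C_dj_0N\,\Rz(\X\|\Y)$. Since $N\leq C_d/\phi(\kappa)$, the theorem follows.
\end{proof}

\subsection{Uniform convergence}
To control rare events, we apply Proposition~\ref{prop:thin} to suitably tilted distributions.

\begin{lem}\label{lem:auto}
Let $g\geq0$ be a function on $G$ with $\sum g^2=1$, and let $f(y)=\sum_xg(x)g(x+y)$. Suppose that $\sum_{y\in A}f(y)\leq|A|^{3/4}$ for every subspace $A$. For each integer $k\geq1$, there is a positive integer $m\leq C_dk^2$, depending only on $d$ and $k$, with
\[
\log\sum_yf(y)^m\leq2^{1-k}\log|G|.
\]
\end{lem}
\begin{proof}
First, let $X$ be any random variable with $b=D(X\|g^2)<\infty$. Let $X'$ be a conditionally independent copy of $X$ given $\pi_AX$. Gibbs' inequality gives
\[
H(X|\pi_AX)-b=H(X,X')+\E\log[g(X)g(X')]\leq\log\sum_{y\in A}f(y)\leq\tfrac34\log|A|.
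\]
Choose $B$ to maximize $H(X|\pi_BX)-\frac78\log|B|$. Comparison with the zero subspace gives $\log|B|\leq8b$. Comparison with larger subspaces shows that $\pi_BX$ is $7/8$-thin. By Lemma~\ref{lem:boost}, $\Z=(\pi_BX)^{\wedge j_0}$ is $\theta$-thin. Put $h_i=H(\Z^{\wedge i})$. Proposition~\ref{prop:thin}, applied to $\Z$ and $-\Z^{\wedge i}$, and \eqref{eq:chain} give
\[
h_i\leq C_1k(h_i-h_{i+1})+2^{-k}\log|G|.
\]
So $h_i\leq2^{1-k}\log|G|$ for $i=\lceil C_1k^2\rceil+1$. With $j=j_0i$, we conclude that
\begin{equation}\label{eq:meet}
H(X^{\wedge j})\leq\log|B|+h_i\leq8D(X\|g^2)+2^{1-k}\log|G|.
\end{equation}

Next, put $m=2j+16$. Let $Y$ have law proportional to $f^m$, and let $\beta=-\E\log f(Y)$. Given $Y=y$, draw $X_1,\dots,X_j$ independently from the law $g(x)g(x+y)/f(y)$. Under this conditional law,
\[
D(X_1\|g^2)+D(X_1+y\|g^2)=-2\log f(y).
\]
Hence $I(Y:X_1)+I(Y:X_1+Y)\leq2\beta$. Let $\mathbf X=(X_a)_a$, $\mathbf Z=(X_a+Y)_a$, and $\Phi=(X_a-X_1)_a$. The variable $\Phi$ is a function of $\mathbf X$ and also of $\mathbf Z$. Therefore
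\begin{align*}
H(Y)&=I(Y:\mathbf Z)+H(X_1|\mathbf Z)\\
&\leq I(Y:\mathbf Z)+I(Y:\mathbf X)+H(X_1|\Phi,Y)\\
&\leq2j\beta+16\beta+2^{1-k}\log|G|,
\end{align*}
where the last line uses \eqref{eq:meet} for each $y$. Since $H(Y)-m\beta=\log\sum f^m$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:flat}
If $\mu$ is $\kappa$-flat, then $\mu^{*M}$ is $3/4$-flat for some positive integer $M=M(\kappa)\leq C_d\log^2(e/\kappa)/\kappa$.
\end{lem}
\begin{proof}
Take $m$ from Lemma~\ref{lem:auto} with $k=\lceil\log_2(4/\kappa)\rceil$, and let $M$ be the least even integer above $2m/\kappa$. Suppose that $\nu=\mu^{*M}$ is not $3/4$-flat. Pass to the quotient by a maximal violating subspace. Then $G\neq0$, $\nu(0)>|G|^{-3/4}$, and $\nu(A)\leq|G/A|^{-3/4}$ for all $A\neq0$. So $f=\nu/\nu(0)$ satisfies the hypothesis of Lemma~\ref{lem:auto}, with $g$ proportional to $\mu^{*M/2}$. By Jensen's inequality, with $\xi$ uniform,
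\[
\sum_y\mu(y)f(y)=\frac{\E_\xi\hat\mu(\xi)^{M+1}}{\E_\xi\hat\mu(\xi)^M}\geq\nu(0)^{1/M}\geq|G|^{-1/M}.
\]
Hence $|G|^{-m/M}\leq\sum\mu f^m\leq|G|^{-\kappa}\sum f^m\leq|G|^{-\kappa/2}$, contrary to the choice of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We may assume $G\neq0$. Let $\nu=\mu^{*M(\kappa)}$ and $f=\hat\nu$. Every subspace $B$ of the dual space satisfies $\sum_Bf=|B|\nu(B^\perp)\leq|B|^{1/4}$. For $m\geq1$, define the nonincreasing sequence
\[
\kappa_m=\max_{B\neq0}\frac{\log\sum_Bf^m}{\log|B|}\in[0,1/4].
\]
Suppose that $m\geq2$ and $\kappa_m>0$. Fix a maximizing $B$, and put $Z_i=\sum_Bf^i$. The distribution $p=f^m/Z_m$ on $B$ has nonnegative Fourier transform, since $f^m$ is the transform of a probability distribution. It is $\kappa_m$-flat by the choice of $B$. Lemma~\ref{lem:flat} gives $p^{*M}\leq|B|^{-3/4}$ for $M=M(\kappa_m)$. Therefore
\[
|B|^{-1/2}\geq\sum_Bp^{*M}f=\E_{x\sim\nu}\hat p(x)^M\geq\Big(\frac{Z_{m+1}}{Z_m}\Big)^M\geq\Big(\frac{Z_m}{Z_{m-1}}\Big)^M\geq|B|^{-M(\kappa_{m-1}-\kappa_m)},
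\]
where we used Jensen's inequality and then the Cauchy--Schwarz inequality. Thus
\[
\kappa_{m-1}\geq\kappa_m\left(1+c_d/v_m^2\right),\qquad v_m:=\log(e/\kappa_m)\geq1 .
\]
It follows that $v_m^3-v_{m-1}^3\geq v_m^2(v_m-v_{m-1})\geq c$ for some $c=c(d)\in(0,1]$. So $\kappa_m\leq\exp(1-(cm)^{1/3})$ for all $m\geq1$. Now take $m=\lfloor N/M(\kappa)\rfloor$. The left side in the theorem is at most $\kappa_m\log|G|$, or at most $\log|G|$ if $m=0$. This gives the stated bound.
\end{proof}

\section{Conclusion}
We have shown that the entropic gap controls the entropic q-CLT at a rate independent of the number of qudits, and that it determines the convergence time of every state up to logarithmic factors. Several questions remain.

(1) Our constant $c_d$ is exponentially small in a power of $d$. What is its true order?

(2) We do not claim that the exponent $1/3$ in Theorem~\ref{thm:renyi} is optimal. Does the R\'enyi relative entropy decay exponentially, at a rate that depends only on $d$ and $EG_\infty(\rho)$?

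(3) Does Theorem~\ref{thm:contraction} have a one-step quantum version? That is, if $\rho$ has trivial stabilizer group, is the quantum Ruzsa divergence $S(\sigma\boxtimes\rho)-S(\sigma)$ at least $c_d\phi(EG(\rho))\,(n\log d-S(\sigma))$ for every state $\sigma$?

\begin{thebibliography}{99}
\bibitem{Barron} A. R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol. 14, pp. 336--342, 1986.
\bibitem{BGJa} K. Bu, W. Gu, and A. Jaffe, ``Quantum entropy and central limit theorem,'' arXiv:2302.07841.
\bibitem{BGJb} K. Bu, W. Gu, and A. Jaffe, ``Discrete quantum Gaussians and central limit theorem,'' arXiv:2302.08423.
\bibitem{BGJc} K. Bu, W. Gu, and A. Jaffe, ``Stabilizer testing and magic entropy via quantum Fourier analysis,'' arXiv:2306.09292.
\bibitem{BGJ} K. Bu, W. Gu, and A. Jaffe, ``Quantum Ruzsa divergence to quantify magic,'' arXiv:2401.14385.
\bibitem{Goodarzi} M. M. Goodarzi, ``Submodularity of entropy under quantum convolution,'' arXiv:2609.40211.
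\bibitem{Wang} L. Wang, L. Ye, Z. Wu, C. Xiong, and S.-M. Fei, ``Magic resource theory and central limit theorem for quantum channels via Ruzsa divergence,'' arXiv:2611.38646.
\bibitem{BGM} S. Beigi, M. M. Goodarzi, and H. Mehrabi, ``Optimal convergence rates in trace distance and relative entropy for the quantum central limit theorem,'' arXiv:2410.21998.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, pp. 769--772, 1973.
\bibitem{GKSW} L. Gavalakis, I. Kontoyiannis, S. M. Sriramu, and A. Wagner, ``Entropy power inequalities in compact groups,'' arXiv:2608.22534.
\bibitem{GGMT1} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture of Marton,'' arXiv:2311.05762.
\bibitem{GGMT2} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
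\bibitem{CZ} A. Cohen and D. Zakharov, ``Moderate-doubling sets in $\mathbb F_2^n$ intersect subspaces,'' arXiv:2512.19884.
\bibitem{Park} J. Park, ``Dimension-free exponential entropy quotients over $\mathbb F_2$,'' arXiv:2610.38525.
\bibitem{ASSV} E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska, ``Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity,'' arXiv:2411.13493.
\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 3051--3073, 2009.
\bibitem{GNW} D. Gross, S. Nezami, and M. Walter, ``Schur--Weyl duality for the Clifford group with applications,'' \emph{Commun. Math. Phys.}, vol. 385, pp. 1325--1393, 2021.
\bibitem{MK} M. Madiman and I. Kontoyiannis, ``Entropy bounds on abelian groups and the Ruzsa divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 77--92, 2018.
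\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theorems for Shannon entropy,'' arXiv:0906.4387.
\bibitem{Audenaert} K. M. R. Audenaert, ``A sharp continuity estimate for the von Neumann entropy,'' \emph{J. Phys. A}, vol. 40, pp. 8127--8136, 2007.
\end{thebibliography}
\end{document}
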